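# Which Products Must Be Tested? Optimal Assortment Learning at a Cost Independent of Catalog Size

Claude

*Autonomous unpublished manuscript*

A retailer with $N$ products and limited display space learns customer utilities from $T$ purchase decisions. Sauré and Zeevi (2013) bounded the optimal regret from below and above by $\log T$ times two different product counts, and left the gap open for general random utility models. We identify the correct count. It is given by the shortest list of highest-margin products whose utilities certify the optimal assortment. Each of the earlier counts can be wrong by a factor of order $N$, already in the Probit model. We also give a policy that needs neither the horizon nor a tuning parameter, attains the exact asymptotically optimal constant, and has finite-time regret bounds that do not depend on $N$.

*Key words:* assortment planning, demand learning, random utility, instance-optimal regret

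## 1. Introduction

**Motivation and main objectives.** An online store may carry an enormous catalog, much of it at thin margins, while displaying only a few items at a time. If demand must be learned from purchases, how far down the catalog does the store have to experiment?

Sauré and Zeevi (2013), henceforth SZ, study this question when utilities are unknown means plus noise of known distribution. Their main result (Theorems 1 and 3) places the optimal regret between multiples of
$$|\widetilde{\mathcal N}\setminus S^*|\log T\qquad\text{and}\qquad|\overline{\mathcal N}|\log T .$$
Here $S^*$ is the optimal assortment. A product is in $\widetilde{\mathcal N}$ if changing its own mean utility can make it optimal. It is in $\overline{\mathcal N}$ if a joint change outside $S^*$ can do so.

The two sets agree in the Logit model. For other models, SZ remark that their lower bound can be raised to some intermediate set, and they leave the tight dependence open (their Sections 4.1 and 7). Our objective is to settle it, and to remove the catalog size from the whole regret bound, including its lower-order terms.

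**Key insights and qualitative results.** Rank the products by margin. Go down the ranking until approximate knowledge of the products passed so far proves $S^*$ optimal, whatever the remaining utilities are. We call the non-optimal products passed *critical*.

(i) Regret is at least proportional to $\log T$ times the number of critical products. With display capacity $C$, a consistent policy with logarithmic regret must keep testing all but $C-1$ of them (Theorem 1).

(ii) Testing the critical products suffices. All other non-optimal products together need only be shown to a bounded expected number of customers, uniformly in $T$ and $N$ (Theorem 2).

(iii) One policy attains the exact optimal constant at every instance with a unique optimal assortment. It also matches the best experiment confined to the top $n$ products, up to a remainder that is polynomial in $n$ and free of $N$ (Theorem 3).

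(iv) Two Probit instances can share $S^*$, $\widetilde{\mathcal N}$ and $\overline{\mathcal N}$, yet have optimal regret of orders $\log T$ and $N\log T$ (Theorem 4).

**The remainder of the paper.** Sections 2 and 3 cover prior work and the model. Section 4 gives the lower bound, Section 5 the policies, and Section 6 the Probit instances. Section 7 concludes. Proofs are in Appendices A and B.

## 2. Literature Review

**Dynamic assortment planning.** Most work since Rusmevichientong et al. (2010) and SZ concerns the Logit model. Agrawal et al. (2019) obtain a tuning-free gap-dependent bound that is quadratic in $N$. Yang (2021) improves it to a sum of one logarithmic term per non-optimal product. Chen et al. (2021) obtain minimax regret independent of $N$ for the Logit model without a capacity constraint. In that case optimal assortments are ordered by margin (Talluri and van Ryzin 2004). Under a capacity constraint they need not be, but we show that the products requiring tests still are, with at most $C-1$ exceptions.

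**Connection to structured bandits.** Extending Lai and Robbins (1985), Graves and Lai (1997) express the optimal coefficient of $\log T$ as the value of an optimization problem. Policies attaining it under regularity conditions include those of Combes et al. (2017) and Dong and Ma (2023). Wagenmaker and Foster (2023) give a non-asymptotic theory. The constant is thus known in implicit form. These results do not say which products determine it, and their lower-order terms involve the number of actions or the complexity of the whole model class. Jun and Zhang (2020) replace the number of actions by an effective number for finite model classes. Lattimore and Munos (2014) study when structure permits bounded regret.

**Sources of our techniques.** The idea of exploring just enough to guarantee optimality appears informally in SZ. Modaresi et al. (2020) develop it for combinatorial bandits through optimality covers, and our certificates are an analogue of these. Estimating a model and then designing a test of it goes back to Chernoff (1959), and is used by Graves and Lai and by Dong and Ma. Our test statistic is a smoothed split likelihood ratio (Wasserman et al. 2020). Our contributions are the margin structure of certificates, the guarantees free of $N$, and the Probit separation.

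## 3. Problem Formulation

**Model primitives and basic assumptions.** The products $\mathcal N=\{1,\dots,N\}$, $N\ge2$, have known margins, ordered and scaled so that $1\ge w_1\ge\dots\ge w_N>0$. Write $[x]=\{i\in\mathcal N:i\le x\}$. Let $\mathcal S_x$ be the family of nonempty subsets of $[x]$ with at most $C$ elements, and put $\mathcal S=\mathcal S_N$.

A customer offered $S\in\mathcal S$ chooses the option $i\in S\cup\{0\}$ that maximizes $U_i=\mu_i+\zeta_i$. Option $0$ is no purchase, with $\mu_0=w_0=0$. The noise terms are independent across options and customers. Their common distribution $F$ is known and has a positive density and a finite mean. The vector $\mu\in\mathbb R^N$ is unknown.

Let $p_i(S,\mu)$ denote the choice probabilities, and let $G(x)=\mathbb P\{x+\zeta_1>\zeta_0\}$, so that $p_i(\{i\},\mu)=G(\mu_i)$. We adopt the identifiability condition of SZ, which the Logit and Probit models satisfy.

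**Assumption 1.** *For each $S\in\mathcal S$, the map $(\mu_i)_{i\in S}\mapsto(p_i(S,\mu))_{i\in S}$ is a Lipschitz bijection onto $\{\rho>0:\sum_i\rho_i<1\}$, and its inverse is locally Lipschitz.*

This map depends on $S$ only through $|S|$, so its constants do not involve $N$.

**The single-sale problem.** Define
$$r(S,\mu)=\sum_{i\in S}w_ip_i(S,\mu),\qquad \Delta(S,\mu)=\max_{S'\in\mathcal S}r(S',\mu)-r(S,\mu).$$
Unless stated otherwise, the true vector $\mu$ has a unique optimal assortment $S^*$, as in SZ. Put $r^*=r(S^*,\mu)$, $\Delta_S=\Delta(S,\mu)$ and $\delta=\min_{S\ne S^*}\Delta_S$.

**The dynamic problem.** A policy $\pi$ selects each assortment $S_t$ from past observations, possibly at random. Its regret is
$$R^\pi(T,\mu)=\mathbb E\sum_{t\le T}\Delta(S_t,\mu).$$
(SZ divide this quantity by $r^*$.) A policy is *consistent* if $R^\pi(T,\gamma)=o(T^a)$ for every $a>0$ and every $\gamma\in\mathbb R^N$, including vectors with several optimal assortments.

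Fix $B\ge\|\mu\|_\infty$. The policies do not know $B$. Throughout, **$K$ denotes a positive constant that depends only on $F$, $C$ and $B$, and $q$ denotes an absolute constant.** Both may change from one occurrence to the next.

## 4. Fundamental Limits on Achievable Performance

### 4.1. Critical products and a lower bound

The vectors that matter are those that overturn $S^*$ but cannot be detected by offering it:
$$\Gamma=\{\gamma\in\mathbb R^N:\ \gamma_i=\mu_i\text{ for }i\in S^*,\ \ \Delta(S^*,\gamma)>0\}.$$
Up to the treatment of ties, the sets of SZ are as follows. The set $\overline{\mathcal N}$ consists of $S^*$ and every product in an optimal assortment for some $\gamma\in\Gamma$. The set $\widetilde{\mathcal N}$ consists of $S^*$ and every $i$ such that some $\gamma\in\Gamma$ differs from $\mu$ only at $i$.

**Definition.** A set $E\subseteq\mathcal N\setminus S^*$ is an *$\epsilon$-certificate* if no $\gamma\in\Gamma$ satisfies $|G(\gamma_i)-G(\mu_i)|\le\epsilon$ for all $i\in E$. It is a *certificate* if this holds for some $\epsilon>0$. The *depth* $d$ and the set $\mathcal N^\circ$ of *critical products* are
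$$d=\min\{k\ge0:[k]\setminus S^*\text{ is a certificate}\},\qquad \mathcal N^\circ=[d]\setminus S^*.$$

By continuity $\mathcal N\setminus S^*$ is a certificate, so $d$ exists. Put $n^*=\max\{d,\max S^*\}$.

**Proposition 1.**

*(i) Every certificate contains all but at most $C-1$ critical products.*

*(ii) $\widetilde{\mathcal N}\setminus S^*\subseteq\mathcal N^\circ\subseteq\overline{\mathcal N}\setminus S^*$.*

*(iii) If no product outside $S^*$ has the same margin as a product in $S^*$, then $n^*=|\mathcal N^\circ|+|S^*|$.*

Let $D_S(\gamma)=\mathrm{KL}(p(S,\mu)\,\|\,p(S,\gamma))$. For $n^*\le n\le N$, define
$$c_n=\min\Big\{\sum_Sx_S\Delta_S:\ x\ge0,\ \ \sum_Sx_SD_S(\gamma)\ge1\ \text{ for all }\gamma\in\Gamma\Big\},\tag{1}$$
where $S$ ranges over $\mathcal S_n\setminus\{S^*\}$. This is the cost of refuting alternatives in the entire catalog while displaying only the top $n$ products. The value $c_N$ is the Graves–Lai constant.

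If $\mathcal N^\circ$ is an $\epsilon$-certificate, Pinsker's inequality shows that weight $1/(2\epsilon^2)$ on each critical singleton is feasible. The feasible set is closed and the costs are positive, so the minimum is attained, and
$$c_N\le c_n\le c_{n^*}\le|\mathcal N^\circ|/(2\epsilon^2).\tag{2}$$

When $\mathcal N^\circ\ne\emptyset$, minimality of $d$ provides a vector $\gamma\in\Gamma$ with $|\gamma_i-\mu_i|\le|\mathcal N^\circ|^{-1/2}$ for all $i<d$. We call any such vector a *witness*.

**Theorem 1.** *Let $\mathcal N^\circ\neq\emptyset$, and let $[-H,H]^N$ contain $\mu$ and a witness. There is a constant $\underline K>0$, depending only on $F$, $C$ and $H$, such that every consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{R^\pi(T,\mu)}{\log T}\ \ge\ c_N\ \ge\ \underline K\,\delta\,|\mathcal N^\circ|.$$
*If also $R^\pi(T,\mu)=O(\log T)$, there is $\kappa>0$ such that, for every large $T$, all but at most $C-1$ critical products are each offered to at least $\kappa\log T$ customers in expectation.*

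The first inequality is that of Graves and Lai (1997). The second inequality and the final statement are new. The bound of SZ likewise has a constant that depends on the gap and on the distance to the alternatives.

### 4.2. Proof outline and intuition behind Theorem 1

Products differ in advance only through their margins, so a product can imitate any product of lower margin. Precisely, let $\gamma\in\Gamma$, $r(S,\gamma)>r^*$ and $J\subseteq S\setminus S^*$. Let $J'$ be either $J$ itself, or a set of $|J|$ products outside $S\cup S^*$ whose margins are at least all those in $J$.

Define $\gamma^{J'}$ by copying the utilities $(\gamma_j)_{j\in J}$ onto $J'$, keeping $\gamma$ on $S\setminus J$, and using $\mu$ elsewhere. Then $(S\setminus J)\cup J'$ has the same choice probabilities as $S$ had, with margins no smaller. Hence
$$\gamma^{J'}\in\Gamma.\tag{3}$$

One threat at depth $d$ therefore produces order $|\mathcal N^\circ|/C$ threats, carried by disjoint groups of products. Each must be refuted, and an assortment meets at most $C$ of the groups.

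## 5. Dynamic Assortment Planning Policies

### 5.1. Intuition and a simple scanning policy

Both policies alternate between offering an incumbent assortment and testing it. Each passed test lengthens the next selling period by a factor small enough that an incorrect incumbent has a short expected life.

To *estimate product $i$ from $j$ customers* means to offer $\{i\}$ to $j$ new customers, count the purchases $z$, and set $\hat\mu_i=G^{-1}((z+1)/(j+2))$.

**Algorithm 1 (common structure).** Set $I_2=\{1\}$ and $\ell_2=2$. In cycle $s=2,3,\dots$:

1. *Exploitation.* Offer $I_s$ to $\lceil\ell_s\rceil$ customers, and let $\bar p_s$ be their choice frequencies. Set $v_s=\min\{s,\log\ell_s\}$ and
$$\Gamma_s=\{\gamma\in\mathbb R^N:\ \|p(I_s,\gamma)-\bar p_s\|_\infty\le\ell_s^{-1/3},\ \ \Delta(I_s,\gamma)\ge\ell_s^{-1/6}\}.$$
2. *Exploration.* Test the incumbent against $\Gamma_s$, as specified below.
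3. *If the test passes,* set $I_{s+1}=I_s$ and $\ell_{s+1}=\ell_se^{v_s}$.
4. *If it fails,* estimate each product of $[s]$ from $s$ customers. Let $I_{s+1}$ maximize the estimated profit over $\mathcal S_s$, and set $\ell_{s+1}=s+1$. If $s\ge|\mathcal S|$, also serve $\lceil e^s\rceil$ customers with a fresh copy of UCB1 (Auer et al. 2002) whose arms are the assortments.

The use of UCB1 only ensures consistency when tests keep failing, for example under ties. Induction gives $\ell_s\ge s$.

**Algorithm 2 (the test of policy $\pi_1(\epsilon)$, for $0<\epsilon\le1$).** Go through $i\in[s]\setminus I_s$ in increasing order. Offer $\{i\}$ to $\lceil5s/\epsilon^2\rceil$ customers, and discard every $\gamma\in\Gamma_s$ for which $G(\gamma_i)$ differs from the purchase frequency by more than $\epsilon/2$. Pass as soon as no vector remains, and immediately if $\Gamma_s$ is empty. Fail if the scan ends with vectors remaining.

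**Performance analysis.**

**Theorem 2.** *The policy $\pi_1(\epsilon)$ is consistent for every $\epsilon$. If $\mathcal N^\circ$ is an $\epsilon$-certificate, which holds for all small $\epsilon$, then for all $T\ge3$,*
$$R^{\pi_1}(T,\mu)\le\frac{12\,|\mathcal N^\circ|}{\epsilon^2}\log T+K\Big(\frac{n^*}{\delta\epsilon}\Big)^q.$$
*The last term also bounds the expected number of customers ever shown a product outside $\mathcal N^\circ\cup S^*$.*

The product counts in Theorems 1 and 2 agree. In particular, a consistent policy can have bounded regret at $\mu$ if and only if $\mathcal N^\circ=\emptyset$.

### 5.2. A refined policy with the optimal constant

Like the policies of SZ, $\pi_1$ has a parameter that must suit the instance. The next test removes it by solving an estimated version of (1) on a slowly growing part of the catalog.

**Algorithm 3 (the test of policy $\pi_2$).** Put $u=s^{1/12}$.

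1. Estimate each product of $[u]$ from $\lceil s/u^2\rceil$ customers. For $S\in\mathcal S_u$ and $y\in S\cup\{0\}$, set
$$\phi_{S,y}(\gamma)=\log\frac{p_y(S,\hat\mu)}{p_y(S,\gamma)+e^{-u}},\qquad \hat D_S(\gamma)=\sum_yp_y(S,\hat\mu)\,\phi_{S,y}(\gamma),$$
and $\hat\Delta_S=\max_{S'\in\mathcal S_u}r(S',\hat\mu)-r(S,\hat\mu)$.
2. Choose $(x_S)_{S\in\mathcal S_u}\ge0$ to minimize $\sum_Sx_S\hat\Delta_S$ subject to
$$\sum_Sx_S\le su,\qquad\sum_Sx_S\hat D_S(\gamma)\ge v_s+s/u\quad\text{for all }\gamma\in\Gamma_s.\tag{4}$$
Fail if (4) is infeasible.
3. Run $\lceil su\rceil$ independent trials. In each, offer $S$ to the next customer with probability $x_S/\lceil su\rceil$. With the remaining probability the trial uses no customer.
4. Let $L(\gamma)$ be the sum of $\phi_{S,y}(\gamma)$ over the resulting offers and choices. Pass if $L(\gamma)\ge v_s+1$ for all $\gamma\in\Gamma_s$, and fail otherwise.

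**Performance analysis.**

**Theorem 3.** *The policy $\pi_2$ is consistent. For every $n$ with $n^*\le n\le N$ and every $T\ge3$,*
$$R^{\pi_2}(T,\mu)\le c_n\log T+K\,(n+c_n+1/\delta)^q\,(\log T)^{23/24}.$$

Taking $n=N$ and using Theorem 1 gives $R^{\pi_2}(T,\mu)/\log T\to c_N$, which no consistent policy improves. Taking $n=n^*$ and using (2) gives a bound at every horizon in which $N$ does not appear. The policy needs no knowledge of $n$.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\mathcal N^\circ$ be an $\epsilon$-certificate. The smallest coefficient of $\log T$ attainable by a consistent policy lies between $\underline K\delta|\mathcal N^\circ|$ and $|\mathcal N^\circ|/(2\epsilon^2)$.*

### 5.3. The multinomial Logit model

For any $F$, a product with $w_i>r^*$ lies in $\widetilde{\mathcal N}$, as one sees by letting its utility grow. Under Logit, $r(S,\gamma)>r^*$ is equivalent to $\sum_{i\in S}e^{\gamma_i}(w_i-r^*)>r^*$. Products with $w_i\le r^*$ can therefore be deleted from any assortment that beats $S^*$, and
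$$\mathcal N^\circ=\{i\notin S^*:w_i>r^*\}.$$
Apart from margins equal to $r^*$, this is the count in the Logit result of SZ (their Theorem 4). Theorem 2 extends that result to general noise and makes its additive term independent of $N$.

## 6. Comparison with Benchmark Results

Under Probit, a very unattractive product draws its few customers about equally from all other options, including no purchase. It can therefore raise profit even when its margin is below the current profit. Two such products can achieve what one cannot.

**Theorem 4.** *Let $F$ be standard normal and $C=3$. There is an absolute constant $K_0$ with the following property. For each $N\ge6$ there are margins and two vectors $\mu^{\rm e},\mu^{\rm h}$, differing in one coordinate and sharing $S^*$, $\widetilde{\mathcal N}$ and $\overline{\mathcal N}$, such that*
$$R^{\pi_2}(T,\mu^{\rm e})\le K_0\log T\quad\text{for all }T\ge3,$$
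$$\liminf_{T\to\infty}\frac{R^\pi(T,\mu^{\rm h})}{\log T}\ge\frac N{K_0}\quad\text{for every consistent }\pi.$$

The product counts in these instances are as follows.

| Count | $\mu^{\rm e}$ | $\mu^{\rm h}$ |
|---|---|---|
| Lower bound of SZ | $1$ | $1$ |
| Upper bound of SZ | $N$ | $N$ |
| Critical products | $1$ | $N-4$ |

Thus no function of $\widetilde{\mathcal N}$ and $\overline{\mathcal N}$ describes the order of the optimal regret.

Asymptotic optimality alone does not give the first guarantee. For example, the policy of Dong and Ma (2023) begins by trying every action about $\log T/\log\log T$ times. At $\mu^{\rm e}$ this step costs order $\min\{T,\,N^3\log T/\log\log T\}$, whereas the entire regret of $\pi_2$ is at most $K_0\log T$.

## 7. Discussion and Concluding Remarks

**Summary and main insights.** The cost of learning is governed by a cutoff in the margin ranking. Outside the Logit model, the cutoff can depend on the utilities of non-optimal products. In Theorem 4, learning that one product is unattractive removes the need to test $N-4$ others.

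**Limitations and future research.** Our constants depend on $C$ and $B$, and the exponents $q$ and $23/24$ are crude. We do not address the computation of the tests. The lower bound is asymptotic. Finally, the exact constant and bounded exploration of non-critical products are attained by different policies. Displaying non-critical products may make tests cheaper, and it would be useful to know when $c_{n^*}=c_N$.

## Appendix A: Proof of Main Results

**Proof of Proposition 1.** (i) Suppose that an $\epsilon$-certificate $E$ misses a set $V$ of $C$ critical products. By minimality of $d$, some $\gamma\in\Gamma$ has $|G(\gamma_i)-G(\mu_i)|\le\epsilon$ for all $i<d$. Choose $S$ with $r(S,\gamma)>r^*$, and put
$$J=\{j\in S\setminus(S^*\cup V):j\ge d\}.$$
Since $|J|\le C-|S\cap V|=|V\setminus S|$, we may apply (3) with some $J'\subseteq V\setminus S$. The vector $\gamma^{J'}\in\Gamma$ satisfies $|G(\gamma^{J'}_i)-G(\mu_i)|\le\epsilon$ for every $i\in E$, a contradiction.

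(ii) Every certificate contains $\widetilde{\mathcal N}\setminus S^*$, by definition. For the second inclusion let $d\ge1$. Take $\gamma\in\Gamma$ so close to $\mu$ on $[d-1]$ that no assortment within $[d-1]\cup S^*$ earns more than $r^*$. An optimal assortment $S$ for $\gamma$ then contains some $j\ge d$ outside $S^*$.

Critical products in $S$ belong to $\overline{\mathcal N}$. For a critical $i\notin S$, change $\gamma_i$ to $\gamma_j$. Assortments without $i$ are unaffected, while $(S\setminus\{j\})\cup\{i\}$ earns at least as much as $S$. Hence $i\in\overline{\mathcal N}$.

(iii) Let $i\notin S^*$ precede some $j\in S^*$. Then $w_i>w_j$, and giving $i$ the utility $\mu_j$ shows that $i\in\widetilde{\mathcal N}$. By (ii), $[n^*]=\mathcal N^\circ\cup S^*$. ∎

**Proof of Theorem 1.**

*Step 1: the information constraints.* Let $M_S$ count the offers of $S$ up to time $T$, and fix $\gamma\in\Gamma$. The chain rule and data processing (Garivier et al. 2019, inequality (6)) give
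$$\sum_S\mathbb E_\mu[M_S]\,D_S(\gamma)\ge\mathrm{kl}\big(\mathbb E_\mu M_{S^*}/T,\ \mathbb E_\gamma M_{S^*}/T\big),$$
where $\mathrm{kl}$ is the Bernoulli divergence. By consistency, its first argument tends to $1$ and its second is at most $T^{-1+o(1)}$. The right side is thus at least $(1-o(1))\log T$.

Since $D_{S^*}(\gamma)=0$, every finite limit point of $(\mathbb E_\mu M_S/\log T)_{S\ne S^*}$ is feasible for (1) with $n=N$. These vectors are bounded along any sequence on which $R^\pi/\log T$ is bounded. This proves the first inequality.

*Step 2: counting.* Put $m=|\mathcal N^\circ|$. Let $\gamma$ be the witness, choose $S$ with $r(S,\gamma)>r^*$, and put $J=\{j\in S\setminus S^*:j\ge d\}$. Let $g=\max\{1,\lfloor m/C\rfloor\}$, so that $m/(2C)\le g\le m$. Take $J_1=J$ and disjoint sets $J_2,\dots,J_g\subseteq\mathcal N^\circ\setminus S$ of size $|J|$. By (3), each $\gamma^{J_l}$ lies in $\Gamma$.

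On $[-H,H]^N$ the choice probabilities are Lipschitz and bounded below. Bounding KL by chi-square therefore gives, for every assortment $A$,
$$D_A(\gamma^{J_l})\le K'\big(1/m+\mathbf 1\{A\cap J_l\ne\emptyset\}\big),$$
where $K'$ depends only on $F$, $C$ and $H$. Thus $\sum_lD_A(\gamma^{J_l})\le K'(1+C)$. Adding these $g$ constraints at an optimal solution $x$ of (1) yields
$$g\le K'(1+C)\sum_Ax_A\le K'(1+C)\,c_N/\delta .$$

*Step 3: the tested products.* If the last claim fails, then along some sequence of horizons a fixed set of $C$ critical products is offered $o(\log T)$ times in expectation. Step 1 gives a feasible $x$ whose support avoids them. Let $E$ be the set of non-optimal products appearing in that support. For $\gamma$ equal to $\mu$ on $S^*$, the sum $\sum_Sx_SD_S(\gamma)$ is a continuous function of $(\gamma_i)_{i\in E}$ that vanishes at $\mu$. So $E$ is a certificate, contradicting Proposition 1(i). ∎

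The upper bounds use three lemmas, proved in Appendix B. Call cycle $s$ *accurate* if $I_s=S^*$ and $\|\bar p_s-p(S^*,\mu)\|_\infty\le\ell_s^{-1/3}$.

**Lemma 1.** *Let cycle $s\ge K$ be accurate and let $\gamma\in\Gamma_s$. Let $\gamma'$ equal $\mu$ on $S^*$ and $\gamma$ elsewhere. Then $\gamma'\in\Gamma$, and all choice probabilities under $\gamma$ and $\gamma'$ differ by at most $K\ell_s^{-1/3}$.*

**Lemma 2.** *Suppose that, conditionally on the history before it, the test of cycle $s$ has the following properties.*

- *(a) It uses at most $Ws^2$ customers.*
- *(b) If the true vector lies in $\Gamma_s$, it passes with probability at most $e^{-v_s}/2$.*

*Then Algorithm 1 is consistent. Suppose also that, at $\mu$:*

- *(c) In an accurate cycle $s\ge s_0$, an event called success, which implies passing, has probability at least $1-s^{-5}$.*

*Put $Z=n^*+1/\delta+W+s_0$. Then there is a random index $\sigma$ with $\mathbb E\sigma^3\le KZ^q$ from which on all cycles are accurate and successful. The expected number of non-optimal offers before cycle $\sigma$ is at most $KZ^q$. If $s_T$ is the last cycle whose exploitation step ends by time $T$, then*
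$$\sum_{s\le s_T}s\le\log T+s_T+5\sigma^2,\qquad s_T\le K\big(\sqrt{\log T}+\sigma\big).\tag{5}$$

**Lemma 3.** *(i) For $u\ge1$ there is a set of at most $e^{Ku^2}$ vectors such that every $\gamma\in\mathbb R^N$ has all its choice probabilities on $\mathcal S_u$ within $e^{-2u}$ of those of one member.*

*(ii) For $S\in\mathcal S$, $y\in S\cup\{0\}$ and $\gamma\in\mathbb R^N$, there is $P\subseteq S$ with $1\le|P|\le2$, $y\in P\cup\{0\}$ and $p_y(P,\gamma)\le p_y(S,\gamma)^{1/C}$.*

**Proof of Theorem 2.** Property (a) holds with $W=6/\epsilon^2$. Call the test successful if every purchase frequency it observes is within $\epsilon/2$ of its mean. By Hoeffding's inequality, this fails with probability at most $2se^{-5s/2}\le e^{-s}/2$. A successful test never discards the true vector, so (b) holds.

Consider a successful test in an accurate cycle $s\ge K+d$. If some $\gamma\in\Gamma_s$ survived the scan of $\mathcal N^\circ$, Lemma 1 would give $\gamma'\in\Gamma$ with $|G(\gamma'_i)-G(\mu_i)|\le\epsilon$ on $\mathcal N^\circ$. This is impossible for an $\epsilon$-certificate. So the test passes, offers only critical products, and uses at most $6s|\mathcal N^\circ|/\epsilon^2$ customers. Hence (c) holds with $s_0=K+d$.

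By (5), $\sum_{s\le s_T}s\le2\log T+K\sigma^2$. All claims now follow from Lemma 2. ∎

**Proof of Theorem 3.** Property (a) holds with $W=4$. If $\gamma$ is the true vector, then $\sum_yp_y(S,\gamma)e^{\phi_{S,y}(\gamma)}\le1$ for every $S$. So $e^{L(\gamma)}$ has conditional mean at most $1$, and Markov's inequality gives (b).

Put $Y=n+c_n+1/\delta$. To verify (c), consider an accurate cycle with $u\ge KY^2$, where $K$ is sufficiently large. This corresponds to $s_0=KY^{24}$. Write $v=v_s$.

*Step 1: estimation.* By (7) in Appendix B, all estimates are within $u^{-4}$ of the truth, except with probability $2ue^{-u^2/K}$. Assume this event. Then $p_y(S,\hat\mu)\ge1/K$, $|\phi_{S,y}(\gamma)|\le Ku$ and $|\hat\Delta_S-\Delta_S|\le Ku^{-4}$. Replacing $\hat\mu$ by $\mu$ in $\hat D_S(\gamma)$, either in the weights alone or throughout, changes it by at most $Ku^{-3}$, uniformly in $\gamma$.

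*Step 2: a feasible plan.* Let $x^*$ attain $c_n$. Obtain $x'$ from $(v+2s/u)x^*$ by adding weight $K_1s/u$ to every $P\in\mathcal S_n$ with $|P|\le2$. The constant $K_1$, chosen below, depends only on $F$, $C$ and $B$. Since $\sum_Sx^*_S\le c_n/\delta$,
$$\sum_Sx'_S\le KY^2s\le su,\qquad\sum_Sx'_S\Delta_S\le c_ns+KY^2s/u.\tag{6}$$

Fix $\gamma\in\Gamma_s$ and take $\gamma'\in\Gamma$ from Lemma 1. With $\tau=e^{-u}+K\ell_s^{-1/3}$ we have $p_y(S,\gamma)+e^{-u}\le p_y(S,\gamma')+\tau$. Since $\ell_s\ge u^{12}$, also $\sqrt\tau\le Ku^{-2}$.

Suppose first that all choice probabilities under $\gamma'$ on $\mathcal S_n$ are at least $\sqrt\tau$. Then $\hat D_S(\gamma)\ge D_S(\gamma')-Ku^{-2}$ on $\mathcal S_n$, so
$$\sum_Sx'_S\hat D_S(\gamma)\ge v+2s/u-KY^2s/u^2\ge v+s/u.$$

Otherwise, Lemma 3(ii) gives $P\in\mathcal S_n$ with $|P|\le2$ and an outcome $y$ with $p_y(P,\gamma')\le\tau^{1/(2C)}$. Put $\lambda=\min\{u,\log\ell_s\}$. For $s\ge K$ we have $\lambda\ge1$ and
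$$\hat D_P(\gamma)\ge K^{-1}\log(1/\tau)-K\ge\lambda/K.$$
Also $v\le(s/u)\lambda$. For $K_1$ large, $P$ therefore contributes at least $v+2s/u$. The log-sum inequality gives $\hat D_S(\gamma)\ge-(C+1)e^{-u}$ for every $S$, so the other assortments subtract at most $s/u$.

In both cases $x'$ satisfies (4). By (6) and Step 1, the chosen plan $x$ has $\sum_Sx_S\Delta_S\le c_ns+KY^2s/u$.

*Step 3: passing.* By (4) and Step 1, the conditional mean of $L(\gamma)$ is at least $v+s/u-Ks/u^2$ for each $\gamma\in\Gamma_s$. For any fixed $\gamma$, $L(\gamma)$ is a sum of $\lceil su\rceil$ independent terms of size at most $Ku$. It deviates from its mean by more than $s/(2u)$ with probability at most $2e^{-u^7/K}$.

Take a union bound over the $e^{Ku^2}$ vectors of Lemma 3(i). Replacing any $\gamma$ by its approximant changes each $\phi_{S,y}$ by at most $e^{-u}$. Consequently $L(\gamma)\ge v+1$ throughout $\Gamma_s$, except with probability $2e^{Ku^2-u^7/K}$.

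Similarly, the sum of the gaps of the assortments drawn exceeds $\sum_Sx_S\Delta_S+s/u$ with probability at most $e^{-u^9/K}$. Estimation uses at most $2s/u$ customers. Thus (c) holds, where success means passing with total gap at most $c_ns+KY^2s^{11/12}$.

*Step 4: summation.* By Lemma 2,
$$R^{\pi_2}(T,\mu)\le KY^q+\mathbb E\sum_{s\le s_T}\big(c_ns+KY^2s^{11/12}\big)\le c_n\log T+KY^q+KY^2\,\mathbb E\,s_T^{23/12}.$$
The second inequality of (5) completes the proof. ∎

**Proof of Theorem 4.** We rescale the margins at the end. Products $1,2,3$ are *premium*. Product $4$ has margin $1$. Products $5,\dots,N$ are *cheap*, with margin $2/3$. Define $b$ by $G(b)=3/4$, so that $G(-b)=1/4$.

*Step 1: adding an unattractive product.* Fix an assortment $A$ with utilities $\gamma$, and let $M=\max_{i\in A\cup\{0\}}U_i$. Add a product with utility $U=t+\zeta$. Let $\Phi$ and $\varphi$ be the normal distribution function and density. For each fixed $x$,
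$$\mathbb P\{M>x\mid U>M\}\le\frac{\Phi(t-x)}{\Phi(t-x+1)\,\mathbb P\{M<x-1\}}\to0\qquad(t\to-\infty).$$
Given $M=x$, option $i$ attains $M$ with probability proportional to $\varphi(x-\gamma_i)/\Phi(x-\gamma_i)$. This ratio is asymptotic to $|x|$ as $x\to-\infty$. So the option displaced by the new product becomes uniform on $A\cup\{0\}$. For very negative $t$, the addition therefore raises profit whenever its margin exceeds the unweighted average margin of $A\cup\{0\}$.

Let $\rho_j$ be the supremum of the profit from product $4$ at utility $b$ together with $j$ cheap products of arbitrary utilities. Then $\rho_0=3/4$, and $\rho_1>\rho_0$ because $2/3>1/2$. The supremum $\rho_1$ is attained, since the limits at $-\infty$ and $+\infty$ are $3/4$ and $2/3$. It follows that $\rho_2>\rho_1$, because $2/3>(0+1+2/3)/3$. Fix $\rho\in(\rho_1,\rho_2)$, and note that $\rho<1$.

*Step 2: the premium products.* Give them utility $-a$ and a common margin $w(a)$ chosen so that $\{1,2,3\}$ earns $\rho$. Let $a\to\infty$. The variables $U_1-U_0$ and $U_1+U_0$ are independent normals with mean $-a$ and variance $2$. Conditionally on $U_1>U_0$, both $U_0$ and $U_1$ are therefore $-a/2+O_P(1)$.

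Hence the conditional probability that another premium product beats $U_0$ tends to zero, and $w(a)G(-a)\to\rho/3$. Each premium product thus contributes at most $\rho/3+o(1)$ to any assortment. For fixed $z$, it contributes $o(1)$ if the assortment contains a product of mean utility at least $z$. Fix $z$ by $3G(z)=\rho/6$.

*Step 3: a uniform gap.* Consider any $\gamma$ with these premium utilities such that

$(\ast)$ either $\gamma_4=-b$, or $\gamma_4=b$ and at most one cheap product has utility other than $2b$.

An assortment $A$ without premium products earns at most $\frac23+\frac13p_4(A,\gamma)$. This is at most $3/4$ if $4\notin A$, if $\gamma_4=-b$, or if $A$ contains a product of utility $2b$. In the remaining case $A$ consists of product $4$ and at most one cheap product. So always $r(A,\gamma)\le\rho_1$.

Now let $S\ne\{1,2,3\}$ have non-premium part $A$. The presence of premium products only reduces the sales of $A$. If some product of $A$ has utility at least $z$, then $r(S,\gamma)\le\rho_1+o(1)$. Otherwise $r(S,\gamma)\le\rho/6+2\rho/3+o(1)$. We can therefore fix $a$ and $\delta_0>0$, independent of $N$, such that $w(a)>1$ and
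$$r(S,\gamma)\le\rho-\delta_0\quad\text{for all }S\ne\{1,2,3\}\text{ and all }\gamma\text{ satisfying }(\ast).$$

*Step 4: the instances.* Give all cheap products utility $2b$, and put $\mu^{\rm e}_4=-b$ and $\mu^{\rm h}_4=b$. In both instances $S^*=\{1,2,3\}$ and $r^*=\rho$. Step 3 and $w_4>\rho$ give $\widetilde{\mathcal N}\setminus S^*=\{4\}$ in both.

At $\mu^{\rm e}$, Step 3 and Lipschitz continuity make $\{4\}$ an $\epsilon$-certificate, with $\epsilon$ independent of $N$. So $n^*=4$.

At $\mu^{\rm h}$, the same argument makes $\{4,\dots,N-1\}$ a certificate. Since $\rho_2>\rho$, changing products $N-1$ and $N$ to two fixed utilities gives a vector of $\Gamma$. Hence $d=N-1$, and there is a witness bounded independently of $N$. Proposition 1(ii) and symmetry among cheap products give $\overline{\mathcal N}=\mathcal N$. This holds at $\mu^{\rm e}$ as well, because the two instances have the same $\Gamma$.

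Divide all margins by $w(a)$. The quantities $B$, $H$, $1/\delta$ and $1/\epsilon$ are bounded independently of $N$. Apply Theorem 3 with $n=4$ and (2) at $\mu^{\rm e}$, and Theorem 1 at $\mu^{\rm h}$. ∎

## Appendix B: Proof of Auxiliary Results

By Assumption 1, the inverse choice map is Lipschitz on a compact neighborhood of the image of $[-B,B]^{|S|}$. Together with Hoeffding's inequality, this shows that an estimate from $j$ customers satisfies
$$\mathbb P\{|\hat\mu_i-\mu_i|>\eta\}\le2e^{-j\eta^2/K},\qquad0<\eta\le1.\tag{7}$$

**Proof of Lemma 1.** We have $\|p(S^*,\gamma)-p(S^*,\mu)\|_\infty\le2\ell_s^{-1/3}$. For $\ell_s\ge s\ge K$, the inverse bound gives $\|\gamma-\gamma'\|_\infty\le K\ell_s^{-1/3}$. Lipschitz continuity gives the claim on probabilities. It also gives $\Delta(S^*,\gamma')\ge\ell_s^{-1/6}-K\ell_s^{-1/3}>0$. ∎

**Proof of Lemma 2.**

*Step 1: incorrect incumbents.* Put $a_s=\mathbb E[\ell_s\mathbf 1\{I_s\text{ is not optimal}\}]$. Condition on the start of a cycle with a non-optimal incumbent, and note that a pass gives $\ell_{s+1}\le\ell_s^2$.

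If $\ell_s<\delta^{-6}$, then $s<\delta^{-6}$ and a pass gives $\ell_{s+1}\le\delta^{-12}$. Otherwise $\mu\in\Gamma_s$, except with probability $Ke^{-2\ell_s^{1/3}}$. In that case (b) shows that the conditional mean of $\ell_{s+1}\mathbf 1\{\text{pass}\}$ is at most $\ell_s/2+K\ell_s^2e^{-2\ell_s^{1/3}}\le\ell_s/2+Ks^{-5}$.

After a failed test of any incumbent in a cycle $s\ge n^*$, (7) shows that the new incumbent is non-optimal with probability at most $2se^{-s\delta^2/K}$. Altogether,
$$a_{s+1}\le a_s/2+b_s,$$
where $b_s\le KZ^{12}$ for all $s$, and $b_s\le Ks^{-5}$ for $s\ge KZ^6$. This gives $a_s\le KZ^{12}$ for all $s$. Iterating from $\lceil s/2\rceil$ then gives $a_s\le Ks^{-5}$ for $s\ge KZ^6$. The exploitation steps thus make at most $2\sum_sa_s\le KZ^{18}$ non-optimal offers in expectation.

*Step 2: the last bad cycle.* Since $\mathbb P\{I_s\ne S^*\}\le a_s$, Hoeffding's inequality and (c) show that a cycle $s\ge KZ^6$ is accurate and successful except with probability $Ks^{-5}$. Let $\sigma\ge\max\{2,s_0\}$ be the first index from which all cycles are. Then $\mathbb P\{\sigma>s\}\le Ks^{-4}$ for $s\ge KZ^6$, so $\mathbb E\sigma^3\le KZ^{18}$.

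Tests and re-estimation before cycle $\sigma$ use at most $(W+1)\sigma^3$ customers. In $t$ steps with rewards in $[0,1]$, UCB1 plays an arm of gap $\Delta>0$ at most $8\Delta^{-2}\log t+1+\pi^2/3$ times in expectation (Auer et al. 2002, proof of Theorem 1). It is invoked only when $|\mathcal S|\le s$, so its run in cycle $s$ makes at most $Ks^2/\delta^2$ non-optimal offers in expectation. That run occurs with probability at most $\mathbb P\{\sigma>s\}$. All runs together thus contribute at most $K\delta^{-2}\mathbb E\sigma^3$.

*Step 3: the number of cycles.* Suppose that all cycles $s$ with $h\le s<s_T$ pass, where $h\ge2$. Along these cycles $\log\ell_s$ doubles until it reaches $s$, and stays at least $s$ afterwards. Since $2^{2h}\log2\ge3h$, we have $v_s=s$ for $3h\le s<s_T$. Therefore
$$\sum_{3h\le s<s_T}s\le\log\ell_{s_T}\le\log T.$$
This yields (5) with $h$ in place of $\sigma$. Take $h=\sigma$.

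*Step 4: consistency.* Now assume only (a) and (b), and let $\mu$ be arbitrary. If all assortments are optimal, there is nothing to prove. Otherwise let $\delta$ be the smallest positive gap. Step 1 holds with $N$ in place of $n^*$, so exploitation has bounded regret.

A failed test in a cycle $s\ge h:=\max\{|\mathcal S|,\lceil\log T\rceil+1\}$ starts a run of UCB1 that exhausts the horizon. Step 3 thus applies with this $h$, and gives a deterministic bound $s_T=O(\log T)$. Outside its exploitation step, cycle $s$ has expected regret $O(s^2)$. Hence the total regret is $O(\log^3T)$. ∎

**Proof of Lemma 3.** (i) Sort the numbers $0$ and $\gamma_i$, $i\in[u]$. Shorten every consecutive gap longer than $M$ to length $M$, keeping $0$ in place. Differences of size at most $M$ are unchanged. Larger ones keep their sign and remain at least $M$ in size.

A customer's choice therefore changes only if two of at most $C+1$ noise terms differ by $M$ or more. Since $F$ has a finite mean, this has probability at most $K/M$. Take $M$ to be a large constant times $e^{2u}$. The new utilities lie in $[-uM,uM]$; round them to a grid of mesh $e^{-2u}/K$. There are at most $(Kue^{4u})^u\le e^{Ku^2}$ grid points.

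(ii) Put $\gamma_0=0$. Nonnegative increasing functions of one random variable are positively correlated, so
$$p_y(S,\gamma)=\mathbb E\prod_jF(\gamma_y+\zeta_y-\gamma_j)\ge\prod_jG(\gamma_y-\gamma_j),$$
where $j$ ranges over the at most $C$ options in $(S\cup\{0\})\setminus\{y\}$. Some $j$ thus has $G(\gamma_y-\gamma_j)\le p_y(S,\gamma)^{1/C}$. Take $P=\{y,j\}\setminus\{0\}$, for which $p_y(P,\gamma)\le G(\gamma_y-\gamma_j)$. ∎
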